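# Learning Context-Free Languages from Generic Latent-State Weights and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Query algorithms for regular tree languages can learn a context-free grammar when the shapes of its derivation trees are visible. We prove that the trees may stay hidden if the Teacher reports their weights. The target is any grammar in Chomsky normal form, weighted with a fixed number $k\ge5$ of latent states per nonterminal. The weights must be reported exactly and be generic, as almost every probabilistic weighting is. From weight and equivalence queries, our algorithm identifies the whole language in time polynomial in the grammar size, the counterexample length and the number of parses of the queried words. Under these assumptions, the language of every unambiguous grammar is therefore learned in polynomial time. Given a sample that uses every rule, the weight function of an unambiguous grammar is learned too. In that setting, for positive weights and up to a prescribed length, corrections with confidence values can replace equivalence queries.

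*Keywords:* context-free languages, learning from queries, weighted tree automata, latent annotations, correction queries

## 1. Introduction

Angluin [3] showed that regular languages are learnable in polynomial time from membership and equivalence queries. Her algorithm for context-free grammars needs more help: the Teacher must say which words each nonterminal derives. Some additional help appears necessary. Under standard cryptographic assumptions, even finite unions of deterministic automata cannot be predicted in polynomial time with membership queries [4].

One response is to restrict the languages, for example to simple deterministic [15] or congruential ones [8]. Another, due to Sakakibara [18], is to reveal the shapes of the derivation trees and learn a regular tree language. Tîrnăucă and Tîrnăucă [20] took the second route, with context-free inference as their motivation. They replaced yes/no answers by corrections of least weight, and observed that learning becomes easier when the answers determine the hidden states. They proposed weighted tree automata as the next subject.

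Weighted tree automata are learnable from queries about trees [12, 13, 16]. They include the probabilistic grammars with latent annotations used in parsing [17], whose spectral estimation also takes trees as input [11]. Much less is known when only words are available. There are algorithms for restricted models [10, 14], and a formulation as a matrix completion problem [5].

In this paper we show that generic latent weights let the Learner do without the trees. Fix $k\ge5$, give each nonterminal $k$ latent states, and let the Teacher answer a word with the exact weights of its derivation trees. For an unambiguous probabilistic grammar the answer is just the probability of the word. With equivalence queries, the language is then identified exactly, in time polynomial in the grammar size, the counterexample length and the ambiguity (Theorem 10). There is no assumption of determinism, anchoring or alphabet size, and the language may be infinite. We know of no published polynomial-time algorithm that identifies all unambiguous context-free languages from word weights and equivalence queries.

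The main step shows that, for sufficiently many nonterminals $A$, a rank test of constant size decides whether $A$ derives a given word of any length. Describing nonterminals by finitely many contexts is an idea from distributional learning [9], and rank tests for the edges of a single hidden tree are known in phylogenetics [1]. Here each matrix entry may come from an unrelated hidden tree, and the same finitely many parameters recur throughout these trees. We must therefore exclude accidental linear dependences. Once this is done, wrong rules are removed as in [3, 15].

Section 2 fixes notation. Section 3 develops the observation tables, the Learner and the Teacher, and gives an example. Section 4 treats the learning of weights and the use of corrections. Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Grammars and Trees

Let $G=(V,\Sigma,R,S)$ be a grammar without useless symbols, with $n$ rules of the forms $A\to BC$ and $A\to a$. We write $L(A)$ for the language derived from $A$, and $L=L(S)$.

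The nodes of a *tree* are labeled by rules. The *type* of a node is the left-hand side of its rule, and the type of a tree is that of its root. A *derivation tree* is a tree of type $S$.

A *segment* is a tree in which one subtree is replaced by a hole $\xi$ of the same type. We write $c[t]$ and $cc'$ for the results of filling the hole of $c$ with a tree $t$ or a segment $c'$. A segment other than $\xi$ is *closed* if its root and hole have the same type. Repeating it is called *pumping*. A *context for $A$* is a segment with root type $S$ and hole type $A$. Its yield is the pair $(x,x')$ of words on the two sides of the hole.

An *occurrence* of $A$ is a position holding $A$ in the right-hand side of a rule. The symbol $S$ has one additional occurrence, the root. Each node of a context stands in one occurrence. The *spine* of a context is the sequence of occurrences on the path from the root to the hole. Its *siblings* are the subtrees hanging from this path. The *Parikh vector* $\pi(t)\in\mathbb N^R$ counts the rules in a tree or segment $t$.

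### 2.2. Weightings

A *$k$-state weighting* consists of a row vector $\alpha\in\mathbb R^k$, a vector $T_r\in\mathbb R^k$ for each terminal rule, and a bilinear map $T_r:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ for each binary rule. Put
$$h(r)=T_r,\qquad h(r(t_1,t_2))=T_r(h(t_1),h(t_2)).$$
The *weight* of a derivation tree $D$ is $\alpha h(D)$. This describes a weighted tree automaton with states $V\times\{1,\dots,k\}$. Every segment $c$ has a matrix $M_c$ with $h(c[t])=M_ch(t)$, obtained by composing the maps along its path.

A weighting is *probabilistic* if its entries are positive, those of $\alpha$ sum to 1, and, for every $A$ and $i$, the entries of the rules for $A$ with output coordinate $i$ sum to 1.

**Definition 1 (generic weighting)** *A weighting is* generic *if every determinant of order at most $k+1$, whose entries are weights of derivation trees, vanishes for this weighting only if it vanishes for all weightings.*

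Algebraically independent entries give a generic weighting. Proposition 11 gives other examples.

For a generic weighting, ranks of matrices of weights with at most $k+1$ columns can be computed by treating all entries of the weighting as indeterminates. Let $K$ be the field generated over $\mathbb C$ by the indeterminate entries of the $T_r$. The entries of $\alpha$ are further indeterminates over $K$.

A polynomial identity in these indeterminates holds for every special weighting over any extension of $\mathbb C$. We call such a special weighting a *probe*. Passing to a probe cannot increase a rank. Probes are used only in proofs.

In the *diagonal probe*, $T_r(u,v)_j=z_{j,r}u_jv_j$ for binary rules and $(T_r)_j=z_{j,r}$ for terminal rules, with independent indeterminates $z_{j,r}$. Then $h(t)_j=z_j^{\pi(t)}$, and $M_c$ is diagonal with entries $z_j^{\pi(c)}$.

**Lemma 1** *Let $\pi_1,\dots,\pi_m\in\mathbb N^R$ take more than $\ell$ values. Let $\Lambda\subseteq E^m$ have dimension at most $\ell$ over a field $E$, and let $z$ be a tuple of new indeterminates. Then $(z^{\pi_i})_i$ is outside the $E(z)$-span of $\Lambda$. In particular, $\det(z_j^{\pi_i})_{i,j\le k}\ne0$ for distinct $\pi_1,\dots,\pi_k$.*

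*Proof.* Otherwise, compare coefficients of monomials in the equations defining $\Lambda$. This shows that $\Lambda$ contains the indicator vector of every class of equal $\pi_i$. These are more than $\ell$ independent vectors. The last assertion follows by adding one column at a time. □

## 3. Learning Context-Free Languages from Weights

From now on $k\ge5$ is a fixed constant known to the Learner, and $G$ carries a generic $k$-state weighting. The Teacher answers two kinds of queries.

- *Weight query.* Given a word $w$, it returns the list $F(w)$ of weights of the derivation trees of $w$, in any order. The list is empty if $w\notin L$.
- *Equivalence query.* Given a context-free grammar $H$, it confirms that $L(H)=L$ or returns any word in the symmetric difference.

Arithmetic operations and zero tests count as single steps. Bit complexity is considered in Section 3.4.

### 3.1. Samples and Key Nonterminals

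Let $P\subseteq L$ be finite and nonempty. For the analysis, fix one derivation tree for each word of $P$. Let $G_P$ consist of the rules used in these *sample trees*. Throughout this subsection, trees, occurrences and contexts are those of $G_P$.

The word *bounded* always means bounded by a function of $k$ alone. A tree or segment is *built* if it is obtained from sample trees by a bounded number of operations, each taking a subtree, taking a segment or filling a hole. Let $U$ be the set of concatenations of at most $C$ factors of words of $P$. The constructions below are explicit, so we can fix a computable $C=C(k)$ that exceeds all their bounds and for which $U$ contains all the yields they produce.

A *choice node* is a node whose type has at least two rules. A nonterminal is *variable* if it has at least two trees. Thus a tree has variable type exactly when it contains a choice node.

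**Definition 2 (key nonterminals)** *A nonterminal $A$ of $G_P$ is*

- large *if some tree of type $A$ has at least $k$ choice nodes, and* small *otherwise;*
- *a* junction *if it has at least two occurrences, or an occurrence with a sibling of variable type;*
- deep *if its contexts have more than $k$ different spines, or one of them has at least $k$ siblings of variable type;*
- key *if it is a large, deep junction.*

*A key nonterminal $A$ is a* lasso *if its contexts are exactly $p\gamma^j$ $(j\ge0)$, for a built context $p$ and a built closed segment $\gamma$, and no other junction lies on their spines.*

We apply these adjectives to nodes and subtrees according to their types. The parent of a large node is large.

To *graft* at a spine node is to replace the part above it by a context from a sample tree that ends in a prescribed occurrence.

**Remark 1** If the contexts for $A$ have $s\le\infty$ spines, then at least $\min(s,k+1)$ of these are spines of built contexts.

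*Proof.* Given a target spine, start from a sample context for $A$ and repeatedly graft at the lowest node where the spines differ. The common bottom part grows at each step, so the successive spines are distinct. Either some such process lasts $k$ steps and gives $k+1$ spines, or every spine is reached in fewer than $k$ steps. □

**Lemma 2**

1. *A built tree of variable type can be changed into a built tree of the same type with a different Parikh vector.*
2. *Every tree of small type is built. A large nonterminal has $k+1$ built trees with distinct Parikh vectors.*
3. *A large, deep nonterminal has $k+1$ built contexts with distinct Parikh vectors.*

*Proof.* We use the inequality $|X+Y|\ge|X|+|Y|-1$ for finite nonempty $X,Y\subseteq\mathbb Z^R$.

(1) Let $B$ be the type of a choice node. Take sample subtrees $t,t'$ of type $B$ with different root rules. If $\pi(t)=\pi(t')$, then $t$ contains the root rule of $t'$, and so has a proper subtree of type $B$. Hence the sample subtrees of type $B$ have at least two Parikh vectors. Substitute a suitable one at the choice node.

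(2) Given a target tree, start from a sample subtree of its type. Repeatedly take a topmost position where the labels differ, and substitute a sample subtree with the required root rule. Each step permanently fixes another choice node. Within $k$ steps we reach the target or a tree with $k$ choice nodes. This proves the first assertion, and gives every large nonterminal a built tree with at least $k$ choice nodes.

We show by induction on $j\le k$ that a built tree with $j$ marked choice nodes gives $j+1$ distinct Parikh vectors. For $j=0$ this is clear. Otherwise it suffices to treat the subtree at the lowest common ancestor $\nu$ of the marked nodes. Its direct subtrees contain $j_1,j_2<j$ marked nodes, where $j_1=j_2=0$ if $\nu$ is a leaf. Induction gives $j_1+j_2+1$ trees with distinct Parikh vectors and the root rule of $\nu$. This is enough if $\nu$ is unmarked.

If $\nu$ is marked, add a sample subtree of the same type with another root rule $r'$. Should its Parikh vector not be new, one of the earlier trees contains $r'$ below its root. That tree has a closed segment, and pumping gives $j+1$ vectors.

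(3) Let $A$ be large and deep. If it has at most $k$ spines, Remark 1 gives a built context with $k$ variable siblings. Apply (1) to each of them.

Otherwise take $k+1$ built contexts with distinct spines, and suppose two of them, $c$ and $c'$, have equal Parikh vectors. Read upward, their spines first differ at a node of some type $B$. We may assume that in $c'$ this node stands in a non-root occurrence $d'$. Since $c$ contains the rule of $d'$, it has a second node $\nu$ of type $B$. If $\nu$ is on the spine, we pump. If not, let $e$ be the segment of $c$ from the spine node of type $B$ to the hole. Replace the subtree at $\nu$ by $e[t]$, with $t$ ranging over the $k+1$ trees from (2). □

The *cap* of a tree is obtained by making holes of its topmost key nodes other than the root. Its *frontier* is a sentential form $u_0A_1u_1\cdots A_mu_m$. The frontier is neither empty nor a single nonterminal.

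**Lemma 3** *In the frontier of every cap, $m\le C$ and all $u_i$ belong to $U$.*

*Proof.* If the root is small, the cap is the whole tree, which is built. Suppose the root is large.

Consider the large junction nodes on a path of the cap, excluding the root and holes. None is deep. Complete the path down to the lowest of them to a context. Fewer than $k$ of these nodes have a variable sibling. Fewer than $k$ have a type with a second occurrence, since grafting at each such node gives a further spine. Including a possible hole, the path therefore meets fewer than $2k$ large junctions below the root.

If a node has two large children, both are junctions. The large nodes thus split into a bounded number of chains, each starting at the root or a junction and descending through non-junctions. A non-junction has one occurrence and one possible sibling. Hence each chain other than a hole, with its siblings and last rule, appears in a sample tree: read upward from any node carrying that last rule. Below the last rule hang only holes, further chains and small trees. By Lemma 2, the cap consists of a bounded number of built parts. □

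### 3.2. Observation Tables

The Learner uses many tables of constant size, each a candidate for a nonterminal.

**Definition 3 (observation table)** *An* observation table *$X$ has at most $C$ rows, labeled by pairs $(x_i,x_i')\in U^2$, and $k$ columns, labeled by words $y_j\in U$. Its entries $\omega_{ij}\in F(x_iy_jx_i')$ form a matrix of rank $k$.*

*Its language $L_X$ consists of the nonempty words $y$ for which some column $(\omega_i)_i$, with $\omega_i\in F(x_iyx_i')$, can be added without increasing the rank.*

Membership in $L_X$ is decided with at most $C$ weight queries. In the next theorem $L(A)$ refers to the whole grammar $G$, including the rules not yet seen.

**Theorem 4** *For a generic weighting with $k\ge5$, every key nonterminal $A$ of $G_P$ that is not a lasso has an observation table $X_A$ with $L_{X_A}=L(A)$.*

The proof takes four lemmas. The first three turn a dependence between scalar weights into an equation between hidden vectors. The fourth extracts a node of type $A$ from that equation.

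Choose reals $\mu_r$ $(r\in R)$ linearly independent over $\mathbb Q$. The *mass* of a tree or segment $t$ is $\sum_r\mu_r\pi_r(t)$, so distinct Parikh vectors have distinct masses. A context $c$ has the following *statistics*:

- $\sigma_d(c)$, the number of times the non-root occurrence $d$ appears on its spine;
- $\tau_r(c)$, the total mass of the siblings hanging from spine nodes labeled $r$.

We write $\sigma(c)$ for the vector of all $\sigma_d(c)$.

**Lemma 5** *Let $A$ be key and not a lasso. On some bounded family of built contexts for $A$, one of the statistics is not an affine function of the mass.*

*Proof.* Suppose first that $A$ has only one spine. It repeats no nonterminal, so its rules are distinct. Since $A$ is deep, two of these rules, $r$ and $r'$, carry variable siblings. Changing the sibling at $r'$ by Lemma 2 changes the mass but not $\tau_r$. Changing the one at $r$ changes $\tau_r$. Thus $\tau_r$ is not affine in the mass.

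Now suppose there are several spines. Then two built contexts have different vectors $\sigma$: either we can pump, or we have two distinct simple paths. If a built context has a variable sibling, changing it alters the mass but not $\sigma$, and we are done. By deepness and Remark 1, this covers the case of at most $k$ spines.

Otherwise take three built contexts with distinct spines. We are done unless their vectors $\sigma$ are collinear. Three distinct $0/1$ vectors are never collinear, so one context $c$ has a closed segment on its spine. Let $\gamma$ be a shortest one. Doubling $\gamma$ changes the mass but no $\sigma_d$ with $d$ outside $\gamma$. We are therefore done if we can change such a $\sigma_d$ by pumping or grafting. This leaves the following case:

(i) $c$ has no variable sibling;

(ii) every closed segment on its spine uses only occurrences of $\gamma$;

(iii) every occurrence of a nonterminal on its spine appears on that spine.

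By (ii), each visit to a nonterminal, except possibly the first, uses its unique occurrence in $\gamma$. Let $B$ be the first nonterminal of $\gamma$ visited by the spine. The first visit to any other nonterminal of $\gamma$ lies inside $\gamma$ below its root, or between two visits to $B$. So that visit also uses an occurrence of $\gamma$.

By (i) and (iii), only $B$ can be a junction on the spine, and hence $A=B$. Let $p$ be the part of $c$ above the first visit to $A$, and rotate $\gamma$ to start at $A$. When a context for $A$ is read upward, every step is forced except at $A$, where we either go around $\gamma$ or follow $p$ to the root. So $A$ is a lasso, a contradiction. □

**Lemma 6** *Suppose a finite family of contexts has at least $k+1$ Parikh vectors, and some statistic is not an affine function of the mass on it. Then its matrices $M_c$ span a space of dimension greater than $k$ over $K$.*

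*Proof.* Use a probe whose first two coordinates are $(1,v(t))$, where
$$v(r)=\mu_r,\qquad v(r(t_1,t_2))=\mu_r+v(t_1)+v(t_2)+\eta\varphi_r .$$
Here $\eta$ is an indeterminate, and $\varphi_r=0$ except at the rule belonging to the statistic. For $\sigma_d$, it is the value of $v$ at the child in position $d$. For $\tau_r$, it is $v(t_1)v(t_2)$.

A context $c$ acts by $v\mapsto a_c+b_cv$. At $\eta=0$, the polynomial $a_c$ equals the mass, and $(b_c-1)/\eta$ equals the statistic. So $1,a_c,b_c$ are linearly independent as functions of $c$. All three are entries of $M_c$.

Take the other $k-2$ coordinates from the diagonal probe. By Lemma 1, each contributes one more independent function of $c$. This gives $k+1$ in all. □

**Lemma 7** *Let $(c_i)$ be a family of contexts for $A$ with at least $k$ Parikh vectors, whose matrices $M_i$ span a space of dimension greater than $k$. Let $D_i$ be derivation trees, and suppose $v\in K(\alpha)^k$ satisfies $\alpha h(D_i)=\alpha M_iv$ for all $i$. Then $v\in K^k$ and $h(D_i)=M_iv$ for all $i$.*

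*Proof.* Let $c_1,\dots,c_k$ have distinct Parikh vectors, and let $\Delta$ be the determinant with rows $\alpha M_1,\dots,\alpha M_k$. It is homogeneous of degree $k$ in $\alpha$. On the diagonal probe it becomes
$$\alpha_1\cdots\alpha_k\det\bigl(z_j^{\pi(c_i)}\bigr)\ne0. \tag{1}$$

We claim that $\Delta$ is irreducible in $K[\alpha]$. Factor it over $\mathbb C$ as a polynomial in all entries of the weighting, and let $q$ be an irreducible factor involving $\alpha$. This factor is homogeneous in $\alpha$.

A simultaneous change of basis $g\in GL_k(\mathbb C)$ acts on weightings. It sends $\alpha$ to $\alpha g^{-1}$ and $M_i$ to $gM_ig^{-1}$, and so multiplies $\Delta$ by $\det(g)^{-1}$. The group therefore permutes the finitely many irreducible factors of $\Delta$, up to scalars. Being connected, it fixes each of them up to a scalar.

By (1), the restriction of $q$ to diagonal weightings has the form $q'(z)\prod_{j\in J}\alpha_j$, with $q'\ne0$ and $|J|=\deg_\alpha q\ge1$. Permutation matrices preserve the diagonal weightings, so $J$ is invariant under all permutations. Hence $|J|=k$. The other factors of $\Delta$ do not involve $\alpha$, and Gauss's lemma proves the claim.

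Choose $M_0$ in the family outside the $K$-span of $M_1,\dots,M_k$. Let $\Delta_j$ result from $\Delta$ by replacing row $j$ with $\alpha M_0$. Then
$$\alpha M_0=\sum_j(\Delta_j/\Delta)\,\alpha M_j .$$
Some quotient $\Delta_j/\Delta$ must lie outside $K$. This $\Delta_j$ also has degree $k$, so it is coprime to $\Delta$.

By Cramer's rule, the coordinates of both $\Delta v$ and $\Delta_jv$ are homogeneous polynomials of degree $k$ in $\alpha$. By coprimality, those of $v$ are polynomials, necessarily constant. Thus $v\in K^k$. Comparing coefficients of $\alpha$ finishes the proof. □

**Lemma 8** *Let $c_1,c_2$ be contexts for $A$ with yields $(x_1,x_1')$ and $(x_2,x_2')$. Suppose their holes stand in different occurrences, or have siblings with different Parikh vectors. Let $y$ be nonempty, and let $D_i$ be a derivation tree of $x_iyx_i'$ in $G$. If*
$$M_{c_1}^{-1}h(D_1)=M_{c_2}^{-1}h(D_2) \tag{2}$$
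*over $K$, then $y\in L(A)$.*

*Proof.* The inverses exist, as the diagonal probe shows. If either context is $\xi$, the conclusion is immediate. Otherwise let $d$ be the occurrence of the hole of $c_1$. By symmetry, assume it is the left position of a rule $e$.

Write $|t|$ for the length of the yield of $t$. With indeterminates $\lambda,\rho,z$, use the probe
$$h(t)=\bigl(1,\ \lambda^{|t|},\ \rho^{|t|},\ \rho^{|t|}z^{\pi(t)},\ \delta(t),\ 1,\dots,1\bigr),$$
where $\delta$ is zero on leaves and
$$\delta(r(t_1,t_2))=\delta(t_1)\rho^{|t_2|}+\lambda^{|t_1|}\delta(t_2)+[r=e]\cdot1\cdot\rho^{|t_2|}z^{\pi(t_2)} .$$
Every coordinate is bilinear in $h(t_1)$ and $h(t_2)$. This is where five states are needed.

By induction, $\delta(t)$ has one term $\lambda^l\rho^mz^{\pi(s)}$ for each node standing in occurrence $d$. Here $l$ and $m$ count the letters to the left and right of that node's yield, and $s$ is its sibling.

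In this probe every $M_c$ is triangular with nonzero diagonal, so (2) remains valid. Let $v$ be its common value. Its first four coordinates are $1,\lambda^{|y|},\rho^{|y|}$ and $\rho^{|y|}\zeta$, where $\zeta$ is a Laurent monomial in $z$. Expanding $h(D_i)=M_{c_i}v$ gives
$$\delta(D_i)=\lambda^{|x_i|}\rho^{|x_i'|}v_5+E_i . \tag{3}$$
The sum $E_i$ has one term for each node of $c_i$ in occurrence $d$, possibly including the hole. This term is $\lambda^l\rho^m$ times a Laurent monomial in $z$, with $l,m$ measured in $x_iyx_i'$. Distinct nodes cover distinct intervals. So only the hole can contribute to the coefficient of $\lambda^{|x_i|}\rho^{|x_i'|}$ in $E_i$.

Suppose $y\notin L(A)$. Then no node of type $A$ in $D_i$ covers exactly the displayed $y$, so that coefficient is zero in $\delta(D_i)$. Use (3) to compute the constant term of $v_5$ with respect to $\lambda$ and $\rho$. For $i=1$ it is $-z^{\pi(s_1)}$, where $s_i$ denotes the sibling of the hole of $c_i$. For $i=2$ it is $0$ if the occurrences differ, and $-z^{\pi(s_2)}$ otherwise. Both cases contradict the value for $i=1$. □

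*Proof of Theorem 4.* As rows, take the yields of the contexts from Lemmas 2(3) and 5, and of two built contexts satisfying the hypothesis of Lemma 8. The latter exist by Lemma 2(1) and the definition of a junction. Call these contexts $c_i$, and let $O$ be the matrix with rows $\alpha M_{c_i}$.

As columns, take the yields of built trees $t_1,\dots,t_k$ of type $A$ with distinct Parikh vectors. Let $\omega_{ij}$ be the weight of $c_i[t_j]$. By genericity we may compute all ranks over indeterminates. By Lemma 1, $O$ has rank $k$ and the $h(t_j)$ are independent. So the table has rank $k$ and the same column space as $O$.

If $y$ is the yield of a tree $t$ of type $A$ in $G$, the column $Oh(t)$ shows that $y\in L_{X_A}$. Conversely, let $y\in L_{X_A}$. There are derivation trees $D_i$ of $x_iyx_i'$ and a vector $v\in K(\alpha)^k$ with $\alpha h(D_i)=\alpha M_{c_i}v$. Lemmas 6 and 7 give $h(D_i)=M_{c_i}v$, and Lemma 8 gives $y\in L(A)$. □

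### 3.3. The Learner

The Learner does not know which tables represent nonterminals, so it keeps all of them. A *pattern* is a form $\beta=u_0X_1u_1\cdots X_mu_m$ with $m\le C$, words $u_i\in U$ and tables $X_i$. It must be neither empty nor a single table.

The grammar $H(P)$ has the tables as nonterminals and a new start symbol $S_0$. For every pattern $\beta$ it contains:

- the rule $S_0\to\beta$, and the rule $X\to\beta$ for every table $X$;
- the *loop rule* $S_0\to xu^j\beta u'^jx'$ $(j\ge0)$, for all $x,x',u,u'\in U$ with $uu'\ne\varepsilon$.

A loop rule abbreviates $S_0\to xZx'$ and $Z\to uZu'\mid\beta$, with a private symbol $Z$. It is treated as a single rule.

Put $L_{S_0}=L$. A rule is *correct* if substituting any words of $L_{X_i}$ for the $X_i$ always produces a word in the language of its left-hand side.

**Lemma 9** *The correct rules of $H(P)$ generate every word of $L(G_P)$.*

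*Proof.* Let $A$ be key and not a lasso. A tree of type $A$ in $G_P$ contains no lasso node, since no other junction lies above a lasso. Replace each nonterminal $B$ in the frontier of its cap by $X_B$. By Lemma 3 we obtain a pattern $\beta$, and by Theorem 4 the rule $X_A\to\beta$ is correct. By induction, these rules derive from $X_A$ the yields of all such trees.

Now take a derivation tree of $G_P$. If it has no lasso node, its cap gives a correct rule for $S_0$. Otherwise cut it at a lowest lasso node and write it as $p\gamma^j[t]$. The yields of $p$ and $\gamma$, together with the cap of $t$, give a correct loop rule. In both cases the remaining subtrees are handled by the first paragraph. □

**Algorithm 1** Learning from weight and equivalence queries

```
1: P := empty set; H := a grammar for the empty language;
2: while the equivalence query on H returns a word w do
3:    if w is not in L(H) then
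4:       add w to P; construct all tables; H := H(P);
5:    else
6:       parse w in H and start at the root;
7:       while some child, labeled X, has its yield outside L_X do
8:          move to that child;
9:       delete from H the rule used at the current node;
10: return H;
```

**Theorem 10** *Fix $k\ge5$. Let $G$ be any grammar in Chomsky normal form with $n$ rules and a generic $k$-state weighting. From exact weight queries and equivalence queries, Algorithm 1 finds a grammar for $L(G)$.*

*Its running time is polynomial in $n$, $N$ and $a$. Here $N$ is the length of the longest counterexample, and $a\ge1$ bounds the number of derivation trees of a word of length at most $3CN$. For unambiguous grammars, the time is polynomial in $n$ and $N$.*

*Proof.* During the descent, the current yield is always outside the language of the current label. At the final node, the yields of all children belong to their languages. The deleted rule is therefore incorrect.

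By Lemma 9, $L(G_P)\subseteq L(H)$ holds throughout. Every derivation tree of a word added in line 4 thus contains a rule outside $G_P$. Hence that line is executed at most $n$ times.

It follows that $|U|\le(nN^2+1)^C$, and that every weight query has length at most $3CN$. There are at most $C|U|^{2C+k}a^{Ck}$ tables, and so polynomially many rules. Testing membership in $L_X$ requires at most $a^C$ rank computations of constant size. Every round either executes line 4 or deletes a rule. The algorithm therefore stops in polynomial time, and it stops only when $L(H)=L$. □

**Remark 2** Apart from the empty word, a union of $m$ deterministic automata has a grammar of polynomial size with $a\le m$. By the hardness result of [4] stated in the introduction, Theorem 10 fails for yes/no answers under the cryptographic assumptions made there.

### 3.4. The Teacher

A Teacher who knows $G$ computes $F(w)$ from the parse chart, in time polynomial in $n$, $|w|$ and the length of the list. As in [3], equivalence queries for grammars are an idealization, which can be replaced by random labeled examples when approximate identification suffices.

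Neither normalization nor finite precision prevents the use of Theorem 10.

**Proposition 11** *Fix $G$ and $k\ge5$.*

1. *Almost every probabilistic $k$-state weighting is generic.*
2. *Given $N$ and $0<\epsilon<1$, choose all entries independently and uniformly from $\{1,\dots,2^B\}$, for a suitable $B=O(N\log(n+1)+\log(1/\epsilon))$. With probability at least $1-\epsilon$, the conclusion of Theorem 10 holds for every run whose counterexamples have length at most $N$. The number of bit operations is polynomial in $n,N,a$ and $B$.*

*Proof.* (1) We use the standard renormalization of weighted grammars [7]. For sufficiently small positive entries, the sums $Z_{A,i}=\sum_th(t)_i$ over trees of type $A$ are finite and positive. Multiply the entry $(i,j,l)$ of each rule $A\to BB'$ by $Z_{B,j}Z_{B',l}/Z_{A,i}$, and divide the entry $i$ of each rule $A\to b$ by $Z_{A,i}$. Replace $\alpha_i$ by $\alpha_iZ_{S,i}$ and normalize $\alpha$.

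The result is probabilistic, and all derivation weights have been divided by one constant. A determinant that vanishes on all probabilistic weightings therefore vanishes on an open set of weightings, and hence identically. Each of the countably many other determinants vanishes only on a null set of probabilistic weightings.

(2) The Learner uses weights only to test determinants of order at most $k+1$, for trees with at most $3CN$ leaves. There are $(n+1)^{O(N)}$ such determinants, each of degree $O(N)$. A nonzero polynomial of degree $d$ vanishes at the random point with probability at most $d/2^B$ [19]. By a union bound, with probability at least $1-\epsilon$ all tests have their generic outcomes. All numbers involved have $O(NB)$ bits. □

### 3.5. Running Example

The nonempty even palindromes over $\{a,b\}$ have the unambiguous grammar
$$S\to AS_a\mid BS_b\mid AA\mid BB,\quad S_a\to SA,\quad S_b\to SB,\quad A\to a,\quad B\to b .$$

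For $P=\{abba\}$, the contexts for $S$ in $G_P$ have yields $(a^j,a^j)$, and $S$ is a lasso. Among its many rules, $H(P)$ contains the correct loop rule $S_0\to a^jbba^j$.

If $baab$ is added, then $G_P=G$. Now $S$ is the only key nonterminal, and it is no longer a lasso. Some table $X$ recognizes exactly $L$. The caps give the correct rules $X\to aXa\mid bXb\mid aa\mid bb$, and the same right-hand sides for $S_0$. All further counterexamples are negative, and each removes an incorrect rule.

## 4. Learning the Weights of Unambiguous Grammars

Let $G$ be unambiguous. Write $f(w)$ for the weight of the derivation tree of $w$, with $f(w)=0$ outside $L$. A sample $P$ is *structurally complete* if $G_P=G$. Such samples play the role of the representative samples of [2].

A hypothesis is now a grammar with one real weight per rule. The value of a word is the sum, over its derivations, of the products of the rule weights. As for multiplicity automata [6], a *weighted equivalence query* returns a word whose value differs from $f$, if there is one.

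**Theorem 12** *Fix $k\ge5$, and let $G$ be unambiguous with a generic $k$-state weighting. Given a structurally complete sample, a weighted grammar computing $f$ can be found from exact weight queries and weighted equivalence queries. The time is polynomial in the total length of the sample and the length of the longest counterexample.*

*Proof.* For each table $X$ and row $i$, define a series by $g_{X,i}(y)=f(x_iyx_i')$ for $y\in L_X$, and $g_{X,i}(y)=0$ otherwise. The Learner can evaluate these series. Let $h_A(y)$ be the vector of the tree of type $A$ with yield $y$, or zero if there is none. By Theorem 4 and its proof, $(g_{X_A,i})_i=Oh_A$, where $O$ has rank $k$. These *true* series thus span the same space as the coordinates of $h_A$.

A *monomial* is a concatenation product $u_0g_1u_1\cdots g_mu_m$ of words and series $g_{X,i}$, shaped like a pattern.

We also need loop terms. For $x,x',u,u',y\in U$ with $uu'\ne\varepsilon$, put $b_j=f(xu^jyu'^jx')$. If $(b_{i+j})_{0\le i,j<k}$ is invertible, then $b_0,\dots,b_{2k-1}$ determine a linear recurrence of order $k$. For every monomial $\beta$ and every sequence $(s_j)$ in a basis of its solutions, include the *loop term* $\sum_js_j\,xu^j\beta u'^jx'$. There are polynomially many terms in all.

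For a lasso and a sample subtree $t$ of its type, we obtain $b_j=\alpha M_pM_\gamma^jh(t)$. The determinant above is nonzero on the diagonal probe, by Vandermonde's formula, and hence nonzero for the target. The recurrence found is therefore the Cayley–Hamilton recurrence of $M_\gamma$. Every entry of $M_\gamma^j$ satisfies it.

Group trees by their caps. By multilinearity and Lemma 3, each true series is a linear combination of monomials in true series. A derivation tree containing a lasso node has a unique form $p\gamma^j[t]$ in which $t$ has no lasso node below its root. Indeed, the siblings in $p$ and $\gamma$ are not variable, and no different lasso lies above or below. Hence $f$ is a linear combination of monomials and loop terms in true series.

The Learner maintains a finite set $Y$ of words, initially empty. For $f$ and each remaining $g_{X,i}$, it solves a linear system expressing that series on $Y$ as a combination of terms in the remaining series. Series with unsolvable systems are discarded, until all systems are solvable. Neither $f$ nor a true series is ever discarded.

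The chosen solutions define a weighted grammar with the series as nonterminals and $f$ as start symbol. Each loop term needs $k$ extra nonterminals, one for each of $k$ consecutive shifts of its sequence. On receiving a counterexample $w$, the Learner adds all factors of $w$ to $Y$.

The value of a term on a word depends only on values of the series on proper factors of that word. If all chosen equations held on the factors of $w$, induction on length would show that the hypothesis gives $f(w)$. Thus every counterexample strictly shrinks one of the affine solution spaces. Discarding a series only forces some coefficients to zero. There are polynomially many spaces, each of polynomial dimension, and so polynomially many rounds. □

We finally consider corrections of the kind used in speech recognition. Assume the weighting is positive. A *scored correction query* specifies a length $\ell$ and a nonnegative score $\nu_i(b)$ for each position $i\le\ell$ and letter $b$. Put
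$$\nu(w)=\prod_i\nu_i(w_i),\qquad Z(\nu)=\sum_{|w|=\ell}f(w)\nu(w).$$
If $Z(\nu)=0$, the Teacher says so. Otherwise it returns any $w\in L$ of length $\ell$ with $\nu(w)>0$, together with $f(w)$ and the confidence $f(w)\nu(w)/Z(\nu)$. These numerical values are additional information that the corrections of [20] do not carry.

**Corollary 13** *Fix $k\ge5$, and let $G$ be unambiguous with a positive generic $k$-state weighting. Given a structurally complete sample, $N$ and $0<\epsilon<1$, exact scored correction queries alone suffice to find, with probability at least $1-\epsilon$, a weighted grammar agreeing with $f$ on all words of length at most $N$. The time is polynomial in the total length of the sample, $N$ and $\log(1/\epsilon)$.*

*Proof.* Every answer determines $Z(\nu)$. Scores that select a single word simulate a weight query.

For a hypothesis $H$, the analogous sum $Z_H(\nu)$ is computable by dynamic programming over intervals. The difference $Z-Z_H$ is a multilinear polynomial whose coefficients are the errors of $H$ on words of length $\ell$. If it is nonzero, random scores from $\{1,\dots,2\ell\}$ detect this with probability at least $1/2$ [19].

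By linearity, we can then replace the scores at one position after another by the indicator of a letter, keeping the difference nonzero. This produces a counterexample. Repeating the test for each $\ell\le N$ simulates, up to length $N$ and with total failure probability at most $\epsilon$, the polynomially many equivalence queries of Theorem 12. □

## 5. Concluding Remarks

With at least five generic latent states, the weights of words reveal enough nonterminals to identify any context-free language from equivalence queries. For a fixed number of states, the time is polynomial for unambiguous grammars, and more generally when the ambiguity is polynomially bounded.

Several limitations remain. The exponent grows with $k$, and the rank tests need exact answers. We have not settled $k\le4$. The case $k=1$, that of ordinary probabilistic grammars, seems to require another idea, because the weight then depends only on the Parikh vector.

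For ambiguous grammars our Teacher reports each parse weight separately, and we do not know whether their sum suffices. Corollary 13 removes equivalence queries only up to a prescribed length, and removing that bound would be the closest analogue of the result for injective tree languages in [20]. Finally, a version of Lemma 8 for constituents with gaps would be a first step towards tree adjoining grammars.
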